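\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Fair distribution of bundles on demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study exact distributions of $n$ homogeneous divisible bundles that contain $m$ kinds of goods. We show that the bundles can be handed out continuously, with every kind of good leaving at a constant rate, so that only $O(m\log (2m))$ bundles are partly used at any moment. This bound does not depend on $n$ and is optimal up to the logarithm. As a consequence, persons who arrive one at a time with arbitrary shares can be served exactly and immediately, and a person with share $\alpha$ receives at least $\alpha n-O(m\log (2m))$ unbroken bundles. When the shares of all $r$ persons are known in advance, we guarantee $\lfloor \alpha n\rfloor-m$ unbroken bundles with $(r-1)m$ cuts. For general shares, neither of these two numbers can be improved.
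\end{abstract}

\maketitle

\section{Introduction}

A recurring question in fair division is how much a resource must be damaged in order to divide it exactly. The best known answer is Alon's \textit{necklace-splitting theorem}: $m$ continuous measures on an interval can be split equally among $r$ thieves with $(r-1)m$ cuts \cite{Alon}. Joji\'c, Panina, and \v{Z}ivaljevi\'c showed that, for prime powers $r$, the number of pieces can also be balanced among the thieves \cite{JPZ}. For two unequal shares, Stromquist and Woodall proved that $2m$ cuts suffice \cite{SW}; see \cite{GL} for the dependence on the ratio.

In this paper the resource is an unordered collection of bundles. We use the language of Sober\'on \cite{Sob}, in which children share $n$ cookies that carry $m$ kinds of frosting. Our cookies are \textit{homogeneous}: a fraction $\beta$ of a cookie carries the fraction $\beta$ of each of its frostings. Goldberg, Hollender, Igarashi, Manurangsi, and Suksompong proved that $(r-1)m$ cuts suffice for any $r$ prescribed shares, and that this many can be necessary \cite{GHIMS}. Their result does not say who receives the uncut cookies. For equal shares, Sober\'on showed that each child can receive about $n/r-mr/2$ full cookies. He conjectured that the correct number is $\lfloor (n+m)/r\rfloor-m$, and proved this when $r=2$ and when $r$ is a power of two dividing $n+m$.

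These results produce a new distribution for each list of participants. We show that one way of handing out the cookies is nearly optimal for all lists at once. In particular, we do not need to know how many children will come or what they will ask for. Call a cookie \textit{open} if some of it, but not all of it, has been given away.

\begin{theorem}\label{thm:demand}
There is an absolute constant $C$ with the following property. Suppose we are given $n$ homogeneous cookies with $m$ kinds of frosting, and let $W=Cm\log(2m)$. Children arrive one at a time, and child $j$ announces a share $\alpha_j>0$ on arrival. The shares add up to at most $1$. Then each child can be served before the next one arrives, in such a way that
\begin{enumerate}
\item child $j$ receives exactly the fraction $\alpha_j$ of each kind of frosting;
\item child $j$ receives at least $\alpha_jn-2W$ full cookies, and pieces of at most $2W$ other cookies;
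\item after each child is served, at most $W$ cookies are open.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:demand} follows from a statement about vectors, which is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For any $v_1,\dots,v_n\in\rr^m$ there are continuous, piecewise linear, nondecreasing functions $y_1,\dots,y_n:[0,1]\to[0,1]$ such that, for every $t\in[0,1]$,
\[
\sum_{i=1}^n y_i(t)\,v_i=t\sum_{i=1}^n v_i,\qquad \sum_{i=1}^n y_i(t)=tn,
\]
and at most $Cm\log(2m)$ of the numbers $y_i(t)$ are different from $0$ and $1$.
\end{theorem}

The closest relative of Theorem~\ref{thm:main} that we know is the \textit{Steinitz lemma} \cite{St}. In the form due to Grinberg and Sevast'yanov \cite{GS}, it says that vectors of norm at most $1$ in an $m$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $m$. There the vectors are used one at a time and the error is bounded. In Theorem~\ref{thm:main}, a bounded number of vectors are in use at a time and the error is zero, however different their lengths are. The proof in \cite{GS} also uses exact fractional solutions, but their coefficients move both up and down. For us this would mean taking pieces of cookie back. We are not aware of an earlier bound for the monotone problem that is independent of $n$.

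If each kind of frosting lies on a single cookie of its own, then $m$ cookies are open at all times $0<t<1$. So Theorem~\ref{thm:main} is optimal up to the logarithm, which we expect to be unnecessary.

\begin{conjecture}\label{conj}
Theorem~\ref{thm:main} holds with $Cm$ in place of $Cm\log(2m)$.
\end{conjecture}

When the shares are known in advance, we obtain sharp bounds by a different method.

\begin{theorem}\label{thm:known}
Suppose we are given $n$ homogeneous cookies with $m$ kinds of frosting, and positive shares $\alpha_1,\dots,\alpha_r$ with sum $1$. There is a distribution with at most $(r-1)m$ cuts in which every child $j$ receives exactly the fraction $\alpha_j$ of each kind of frosting and at least $\lfloor\alpha_jn\rfloor-m$ full cookies.
\end{theorem}

Thus the loss per child does not grow with $r$. For equal shares, Theorem~\ref{thm:known} gives the value in Sober\'on's conjecture whenever $\lfloor (n+m)/r\rfloor=\lfloor n/r\rfloor$. In the other cases it falls short of that value by at most $\lceil m/r\rceil$.

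The number $\lfloor\alpha_jn\rfloor-m$ cannot be increased in general. Take equal shares, $r>m$, and $n\ge(r-1)m$ a multiple of $r$. As in \cite{Sob}, spread each frosting evenly over its own $r-1$ cookies. All these cookies must be cut, so some child receives at most $n/r-m$ full cookies. Moreover, the bound is within one of optimal for every irrational share $\alpha_j$. Choose $k$ so that the fractional part of $\alpha_jk$ exceeds $1-1/m$, let $n=mk$, and spread each frosting evenly over its own $k$ cookies. Then child $j$ can receive at most $m\lfloor\alpha_jk\rfloor=\lfloor\alpha_jn\rfloor-m+1$ full cookies.

Unequal shares leave no symmetry among the children, so the equivariant methods of \cite{Alon,JPZ,Sob} do not apply directly. For Theorem~\ref{thm:known} we show that each group of children can satisfy one of its members in a highly connected set of ways, and we apply the KKM theorem. For Theorem~\ref{thm:main} we build a family of small sets of cookies that can be served in the correct proportions, with the property that any cookie that runs out has many substitutes. The sets come from sampling by Lewis weights \cite{Lewis}, a technique from the approximation of zonoids \cite{BLM,Tal}.

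Section~\ref{sec:notation} fixes notation and collects the tools we quote. We prove Theorem~\ref{thm:known} in Section~\ref{sec:known}. Section~\ref{sec:idea} explains the plan for Theorem~\ref{thm:main} and contains three auxiliary lemmas, and Section~\ref{sec:main} completes the proof. Section~\ref{sec:remarks} gives an explicit quadratic bound and further remarks.

\section{Notation and definitions}\label{sec:notation}

We identify cookie $i$ with the vector $v_i\in\rr^m$ of its amounts of frosting. For $x\in\rr^n$ we write $Vx=\sum_i x_iv_i$ and $|x|=\sum_i x_i$. The all-ones vector is $\one$. A coordinate is \textit{fractional} if it lies in $(0,1)$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\preceq$ is the positive semidefinite order.

An \textit{exact distribution} for the shares $\alpha_1,\dots,\alpha_r$ is a tuple $(x^1,\dots,x^r)$ of nonnegative vectors in $\rr^n$ with $\sum_jx^j=\one$ and $Vx^j=\alpha_jV\one$ for all $j$. A cookie shared by $k$ children requires $k-1$ cuts, so the number of cuts is the number of positive coordinates minus $n$.

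A \textit{path} is a continuous, piecewise linear map $y$ from a closed interval to $[0,1]^n$ whose coordinates are nondecreasing. At time $t$, cookie $i$ is \textit{untouched} if $y_i(t)=0$, \textit{finished} if $y_i(t)=1$, and \textit{open} otherwise. The \textit{width} of the path is the largest number of cookies open at one time. The path is \textit{balanced} if $Vy(t)=0$ for all $t$. A \textit{schedule} is a path from $0$ to $\one$.

We use two standard facts about polytopes. The second is obtained by passing to a vertex.

\begin{lemma}\label{lem:lp}
\begin{enumerate}
\item[(a)] If a polytope is defined by $x\ge0$ and $q$ linear equations, then a point in a face of dimension at most $k$ has at most $q+k$ positive coordinates.
\item[(b)] Given $x\in[0,1]^n$ and $q$ linear functions, there is a point of $[0,1]^n$ with at most $q$ fractional coordinates at which these functions take the same values as at $x$.
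\end{enumerate}
\end{lemma}

A space is \textit{$k$-connected} if it is nonempty and every map into it from a sphere of dimension at most $k$ extends to the ball. For nonempty $S\subseteq[r]$, let $\Delta_S$ be the face of the standard simplex $\Delta_{[r]}$ spanned by the vertices in $S$.

\begin{theorem}[Knaster, Kuratowski, Mazurkiewicz \cite{KKM}]\label{thm:kkm}
If $C_1,\dots,C_r$ are closed subsets of $\Delta_{[r]}$ and $\Delta_S\subseteq\bigcup_{j\in S}C_j$ for every nonempty $S\subseteq[r]$, then $\bigcap_jC_j\neq\emptyset$.
\end{theorem}

We also need the matrix Bernstein inequality, including its scalar case $k=1$.

\begin{theorem}[Tropp \cite{Tropp}]\label{thm:bernstein}
Let $X_\ell$ be finitely many independent random symmetric $k\times k$ matrices with mean zero. If $\|X_\ell\|\le b$ always and $\|\sum_\ell\E X_\ell^2\|\le\sigma^2$, then for $u>0$
\[
\Pr\Big(\Big\|\sum_\ell X_\ell\Big\|\ge u\Big)\le 2k\exp\Big(-\frac{u^2/2}{\sigma^2+bu/3}\Big).
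\]
\end{theorem}

We only use the values $b=\sigma^2=4/\kappa$ and $u=1/4$, for which the right-hand side is at most $2ke^{-\kappa/140}$.

\section{A topological proof of Theorem~\ref{thm:known}}\label{sec:known}

\begin{lemma}\label{lem:connected}
Let $Q$ be a polytope, $H$ a closed half-space that meets $Q$, and $k\ge0$. Let $L$ be a union of faces of $Q$ that includes all faces of dimension at most $k$. Then $L\cap H$ is $(k-1)$-connected.
\end{lemma}

\begin{proof}
Add the missing faces $F$ to $L$ in order of increasing dimension. If $F\subseteq H$, this attaches a cell of dimension at least $k+1$ to the part lying in $H$. Otherwise, choose a point in the relative interior of $F$ and outside $H$. A ray from this point stays in $H$ once it enters $H$. Pushing along these rays therefore gives a deformation retraction of $F\cap H$ onto $\partial F\cap H$. It follows that the pair $(Q\cap H,L\cap H)$ is $k$-connected. Since $Q\cap H$ is convex and nonempty, the lemma follows.
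\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $P$ be the polytope of exact distributions. Let $Y_j\subseteq P$ be the closed set where child $j$ has at least $\lfloor\alpha_jn\rfloor-m$ full cookies. For nonempty $S\subseteq[r]$, put $\alpha_S=\sum_{j\in S}\alpha_j$ and
\begin{align*}
P_S&=\{x\in P:\text{the vectors }x^j/\alpha_j\text{ with }j\notin S\text{ are all equal}\},\\
H_S&=\Big\{x\in(\rr^n)^r:\sum_{j\in S}|x^j|\ge\alpha_Sn\Big\},\\
X_S&=P_S\cap H_S\cap\bigcup_{j\in S}Y_j .
\end{align*}
The distribution $x^j=\alpha_j\one$ lies in every $P_S\cap H_S$. If $x\in P_T\cap H_T$, then $|x^j|\le\alpha_jn$ for every $j\notin T$. Consequently $X_T\subseteq X_S$ whenever $T\subseteq S$.

We claim that $X_S$ is $(s-2)$-connected, where $s=|S|$. A point of $P_S$ is determined by the vectors $x^j$ with $j\in S$ and the leftover $z=\sum_{j\notin S}x^j$, which we omit if $S=[r]$. In these coordinates, $P_S$ is defined by nonnegativity and the $n+sm$ equations
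\[
z+\sum_{j\in S}x^j=\one,\qquad Vx^j=\alpha_jV\one\quad(j\in S).
\]
Suppose that $x\in H_S$ lies in a face of $P_S$ of dimension at most $s-1$. By Lemma~\ref{lem:lp}(a), at most $sm+s-1$ cookies have more than one positive coordinate. If $w_j$ denotes the number of full cookies of child $j$, then
\[
\sum_{j\in S}w_j\ \ge\ \sum_{j\in S}|x^j|-(sm+s-1)\ >\ \sum_{j\in S}(\alpha_jn-m-1).
\]
Hence $w_j>\alpha_jn-m-1$ for some $j\in S$, which means that $x\in Y_j$. Each $Y_j\cap P_S$ is a union of faces of $P_S$. Let $L$ be the union of these faces for $j\in S$ and of all faces of $P_S$ of dimension at most $s-1$. We have shown that $L\cap H_S=X_S$, so Lemma~\ref{lem:connected} proves the claim.

We can now define a continuous map $\phi:\Delta_{[r]}\to P$ with $\phi(\Delta_S)\subseteq X_S$, by induction on $|S|$. The boundary of $\Delta_S$ is a sphere of dimension $|S|-2$ that has already been mapped into $X_S$, and the claim lets us extend the map. The sets $\phi^{-1}(Y_j)$ satisfy the hypothesis of Theorem~\ref{thm:kkm}, so there is a point $x\in\bigcap_jY_j$.

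Replace $x$ by a vertex of the smallest face of $P$ containing it. Coordinates equal to $1$ do not change. The frosting equations of the last child follow from the other equations, so $P$ is defined by nonnegativity and $n+(r-1)m$ equations. By Lemma~\ref{lem:lp}(a), the vertex uses at most $(r-1)m$ cuts.
\end{proof}

\section{Idea of the main proof and auxiliary arguments}\label{sec:idea}

We first explain how a schedule is used to serve the children.

\begin{proof}[Proof of Theorem~\ref{thm:demand} from Theorem~\ref{thm:main}]
If the earlier shares add up to $t$, give child $j$ the portion $x=y(t+\alpha_j)-y(t)$. Then $Vx=\alpha_jV\one$ and $|x|=\alpha_jn$. A coordinate of $x$ can be fractional only if that cookie is open at time $t$ or at time $t+\alpha_j$. So $x$ has at most $2W$ fractional coordinates, and at least $\alpha_jn-2W$ coordinates equal to $1$.
\end{proof}

For Theorem~\ref{thm:main}, it is enough to find a balanced schedule of width $O(m\log(2m))$ for vectors with sum zero. Indeed, apply this to the vectors $v_i-\frac1nV\one$ and parametrize the schedule by $t=|y|/n$.

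Repeated halving gives width $O(m\log n)$, which is good enough when $n$ is polynomial in $m$. For larger $n$, we set aside polynomially many cookies. In suitable coordinates, all but $m$ of the remaining cookies are very small. We want to treat the remaining cookies as a single large cookie, by serving a few of them at a time in proportions that imitate their sum.

A random sample of $O(m\log(2m))$ small cookies can do this for a moment. However, one of its members soon runs out, and the number of such events is not bounded in terms of $m$. Choosing the replacements at random could eventually fail. Drawing a fresh sample each time would leave too many cookies open. Instead, we find a family of good samples in which \emph{every} member of \emph{every} sample has many substitutes. This keeps us going for a time that is only inverse polynomial in $m$. Since the cookies are so small, that is long enough to finish those left open by the previous round, and so we can repeat.

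The rest of this section gives the three lemmas behind this plan. The first uses recursive halving, which is standard in vector balancing (see, e.g., \cite{BD}).

\begin{lemma}\label{lem:halving}
Any family of fewer than $2^k$ vectors in $\rr^m$ with sum zero has a balanced schedule of width at most $(m+1)k$.
\end{lemma}

\begin{proof}
Let $y\le y'$ be points of $[0,1]^n$ with $Vy=Vy'=0$, and let $J=\{i:y_i=0,\ y'_i=1\}$. We show by induction that, if $|J|<2^k$, there is a balanced path from $y$ to $y'$ on which at most $(m+1)k$ members of $J$ are open at a time. For $k=0$, take the segment.

For $k>0$, start with $(y+y')/2$. Use Lemma~\ref{lem:lp}(b) to change its coordinates in $J$ while preserving $\sum_{i\in J}x_iv_i$ and $\sum_{i\in J}x_i$. We obtain $y''$ with $y\le y''\le y'$ and $Vy''=0$. Among its coordinates in $J$, at most $m+1$ are fractional, at most $|J|/2$ equal $1$, and at most $|J|/2$ equal $0$. Apply the induction hypothesis to $(y,y'')$ and to $(y'',y')$.
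\end{proof}

Nonzero vectors $v_i\in\rr^k$ are in \textit{Lewis position} if
\[
\sum_i\frac{v_iv_i^{\mathsf T}}{\|v_i\|}=I .
\]
Taking traces gives $\sum_i\|v_i\|=k$. Lewis \cite{Lewis} showed that every finite spanning family of nonzero vectors has a linear image in this position. We need a version in which almost all the vectors are short.

\begin{lemma}\label{lem:split}
Let $0<\theta<1$, and let $(v_i)_{i\in R}$ be a finite family of nonzero vectors spanning $\rr^k$, where $1\le k\le m$. There are a partition $R=B\sqcup F\sqcup H$ and an invertible linear map $T$ such that $|B|=k$, $|H|\le2(m/\theta)^2$, the vectors $(Tv_i)_{i\in B\cup F}$ are in Lewis position, and $\|Tv_i\|\le\theta$ for $i\in F$.
\end{lemma}

\begin{proof}
Let $B$ index a basis whose determinant has the largest absolute value. By Cramer's rule, every $v_i$ has coordinates in $[-1,1]$ in this basis. For $B\subseteq S\subseteq R$, put
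\[
\Phi(S)=\min_{\det A=1}\ \sum_{i\in S}\|Av_i\| .
\]
The sum is a norm on matrices $A$, so the minimum is attained and is positive. Let $A$ be a minimizer. Differentiating along $e^{\varepsilon X}A$ for traceless $X$ shows that $\sum_{i\in S}(Av_i)(Av_i)^{\mathsf T}/\|Av_i\|$ is a multiple of $I$. Its trace is $\Phi(S)$, so $T=kA/\Phi(S)$ puts $(v_i)_{i\in S}$ in Lewis position.

Start with $S=R$. While some $i\in S\setminus B$ has $\|Tv_i\|>\theta$, remove it from $S$ and recompute $T$. Such an index has $\|Av_i\|>\theta\Phi(S)/m$, so each removal multiplies $\Phi$ by at most $1-\theta/m$. On the other hand, $\|Av_i\|\le\sum_{b\in B}\|Av_b\|$ for every $i$ and every $A$. After $h$ removals we therefore have
\[
\Phi(R)\le(1+h)\Phi(S)\le(1+h)e^{-h\theta/m}\Phi(R).
\]
Thus $1+\frac12(h\theta/m)^2\le e^{h\theta/m}\le1+h$, which gives $h\le2(m/\theta)^2$. When the process stops, let $F=S\setminus B$ and $H=R\setminus S$.
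\end{proof}

The last lemma provides the substitutes. It is a weighted form of the usual argument that finds a subgraph of large minimum degree.

\begin{lemma}\label{lem:replace}
Let $\Omega$ be a finite probability space, and let $G\subseteq\Omega^N$ have product probability at least $1/2$. There is a nonempty $G'\subseteq G$ with the following property. For every $\omega\in G'$ and every $\ell\in[N]$, the set of $z\in\Omega$ such that
\[
(\omega_1,\dots,\omega_{\ell-1},z,\omega_{\ell+1},\dots,\omega_N)\in G'
\]
has probability at least $1/(4N)$.
\end{lemma}

\begin{proof}
A \textit{line} is a copy of $\Omega$ obtained by fixing all coordinates but one. Start with $G$. While some line meets the current set in a nonempty subset of probability less than $1/(4N)$, measured in $\Omega$, delete that subset. No line is used twice. The lines in one direction partition $\Omega^N$, so the deletions in that direction remove product probability at most $1/(4N)$. In total we remove at most $1/4$, and we let $G'$ be what remains.
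\end{proof}

\section{Main proof}\label{sec:main}

Let $\kappa$ be the least positive integer with $24\kappa m\le e^{\kappa/140}$, so $\kappa=O(\log(2m))$. Set
\[
K=\kappa m,\qquad \delta=\frac1{100K},\qquad\theta=\frac1{10^4K^2}.
\]
The next lemma says that a supply of small cookies can imitate one large cookie, until a hundredth of that large cookie has been served.

\begin{lemma}\label{lem:core}
Let $(v_i)_{i\in B\sqcup F}$ be in Lewis position in $\rr^k$, with $k\le m$, $|B|\le m$, and $\|v_i\|\le\theta$ for $i\in F$. Let $f$ be the sum of all these vectors. There is a path $y:[0,\frac1{100}]\to[0,1]^{B\cup F}$ of width at most $4K+m$ such that $y(0)=0$ and $Vy(t)=tf$ for all $t$.
\end{lemma}

\begin{proof}
Put $a_i=v_i/\|v_i\|$, and for $x\in\rr^{B\cup F}$ let
\[
L(x)=\sum_ix_i\|v_i\|\,a_ia_i^{\mathsf T}.
\]
Then $L(\one)=I$ and $\tr L(x)=\sum_ix_i\|v_i\|$. For every $\lambda\in\rr^k$ we have
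\begin{equation}\label{eq:tilt}
\sum_ix_i\big(1+\langle a_i,\lambda\rangle\big)v_i=Vx+L(x)\lambda .
\end{equation}
The path will have piecewise constant velocity $s\ge0$, and every velocity will satisfy
\begin{equation}\label{eq:velocity}
Vs=f,\qquad L(s)\preceq4I,\qquad s_b\le2\quad(b\in B).
\end{equation}
The last condition ensures that the cookies in $B$ never run out.

Divide $[0,\frac1{100}]$ into $K$ \textit{rounds} of length $\delta$. We maintain that at most $2K$ cookies of $F$ are open at the start of each round. Consider a round that starts at time $t$. Let $O\subseteq F$ be the set of open cookies of $F$ at that time, and let $R\subseteq F$ be the set of untouched ones. The objects $t$, $O$, and $R$ stay fixed during the round.

\smallskip
\noindent\textit{Step 1: the cookies left open.}
We give each $i\in O$ the constant speed $(1-y_i(t))/\delta$, so that it is finished exactly at the end of the round. Let $s^0$ be the vector of these speeds, extended by zero, and let $g=Vs^0$. Then
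\begin{equation}\label{eq:old}
\max\{\|g\|,\|L(s^0)\|\}\le\sum_{i\in O}s^0_i\|v_i\|\le\frac{2K\theta}{\delta}=\frac1{50}.
\end{equation}
Let $\rho=\one-y(t)-\delta s^0$. This vector is nonnegative, is supported on $B\cup R$, and equals $1$ on $R$. Integrating \eqref{eq:velocity} over the earlier rounds gives $Vy(t)=tf$ and $L(y(t))\preceq\frac1{25}I$. Hence
\begin{equation}\label{eq:rho}
V\rho=(1-t)f-\delta g,\qquad \tfrac34I\preceq L(\rho)\preceq I .
\end{equation}

\smallskip
\noindent\textit{Step 2: at least half of the samples are good.}
Let $\Omega=R\cup\{*\}$. Give $i\in R$ the probability $\|v_i\|/m$, give the blank symbol $*$ the remaining probability, and set $a_*=0$. A \textit{sample} is a pair $\omega=(\omega^1,\omega^2)\in\Omega^K\times\Omega^K$. For $p=1,2$, define a nonnegative vector $x^p$ supported on $B\cup R$ by
\[
x^p_b=\rho_b\quad(b\in B),\qquad
x^p_i=\frac{|\{\ell:\omega^p_\ell=i\}|}{\kappa\|v_i\|}\quad(i\in R).
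\]
It has at most $K+m$ nonzero coordinates. When the $2K$ entries of $\omega$ are drawn independently, $\E x^p=\rho$. Put $M_p=L(x^p)$ and $e_p=V\rho-Vx^p$. We call $\omega$ \textit{good} if, for both $(p,q)=(1,2)$ and $(p,q)=(2,1)$,
\begin{enumerate}
\item[(i)] $\frac12I\preceq M_p\preceq\frac32I$, and
\item[(ii)] $|\langle a_i,M_p^{-1}e_q\rangle|\le\frac14$ whenever $x^p_i>0$.
\end{enumerate}
Each half of the sample will correct the error of the other half.

The matrix $M_p-L(\rho)$ is the sum of the $K$ independent matrices $Z_\ell-\E Z_\ell$, where $Z_\ell=\kappa^{-1}a_{\omega^p_\ell}a_{\omega^p_\ell}^{\mathsf T}$. Each summand has norm at most $2/\kappa$, and
\[
\sum_\ell\E(Z_\ell-\E Z_\ell)^2\preceq\sum_\ell\E Z_\ell^2=\frac1\kappa\sum_{i\in R}\|v_i\|a_ia_i^{\mathsf T}\preceq\frac1\kappa I .
\]
By Theorem~\ref{thm:bernstein} and \eqref{eq:rho}, condition (i) fails for a given $p$ with probability at most $2me^{-\kappa/140}$.

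Now fix $\omega^p$ satisfying (i), and fix $i$ with $x^p_i>0$. The vector $z=M_p^{-1}a_i$ has norm at most $2$ and does not depend on $\omega^q$. The number $\langle z,e_q\rangle$ is the sum of the independent variables $\E\xi_\ell-\xi_\ell$, where $\xi_\ell=\kappa^{-1}\langle z,a_{\omega^q_\ell}\rangle$. Each has absolute value at most $4/\kappa$, and their variances add up to at most
\[
\sum_\ell\E\xi_\ell^2=\frac1\kappa\sum_{j\in R}\|v_j\|\langle z,a_j\rangle^2\le\frac4\kappa .
\]
So $|\langle z,e_q\rangle|>\frac14$ with probability at most $2e^{-\kappa/140}$. Altogether, a sample fails to be good with probability at most
\[
\big(4m+4(K+m)\big)e^{-\kappa/140}\le12\kappa m\,e^{-\kappa/140}\le\tfrac12 .
\]

\smallskip
\noindent\textit{Step 3: every good sample gives a velocity.}
Let $\omega$ be good. Put $h=(\delta-(1-t))g$, so that $\|h\|\le\frac1{50}$, and let $\lambda_p=M_p^{-1}(e_q+h)$ for $\{p,q\}=\{1,2\}$. If $x^p_i>0$, then $|\langle a_i,\lambda_p\rangle|\le\frac14+\frac2{50}<\frac12$. Define
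\[
s'_i=\frac1{2(1-t)}\sum_{p=1}^2x^p_i\big(1+\langle a_i,\lambda_p\rangle\big),\qquad s(\omega)=s^0+s'.
\]
Since $t\le\frac1{100}$, we have $0\le s'\le x^1+x^2$. Thus $L(s')\preceq3I$, and $s'_b\le2$ for $b\in B$. By \eqref{eq:tilt} and \eqref{eq:rho},
\[
Vs'=\frac{(2V\rho-e_1-e_2)+(e_2+h)+(e_1+h)}{2(1-t)}=\frac{V\rho+h}{1-t}=f-g .
\]
Together with \eqref{eq:old}, this shows that $s(\omega)$ satisfies \eqref{eq:velocity}. The only cookies of $R$ that it moves are the entries of $\omega$.

\smallskip
\noindent\textit{Step 4: running the round.}
Apply Lemma~\ref{lem:replace}, with $N=2K$, to the set of good samples, and choose any $\omega\in G'$. Move with velocity $s(\omega)$ until the round ends or some cookie in $\omega$ is finished.

In the second case, let $D\subseteq R$ be the set of cookies of $R$ finished so far. They were untouched at time $t$, and all velocities used satisfy $\sum_is_i\|v_i\|=\tr L(s)\le4m$. So the probability of $D$ in $\Omega$ is
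\[
\frac1m\sum_{i\in D}\|v_i\|\le4\delta=\frac1{25K}<\frac1{4N}.
\]
By Lemma~\ref{lem:replace}, any entry of $\omega$ that belongs to $D$ can be replaced by an element of $\Omega\setminus D$ without leaving $G'$. Do this for one entry at a time until no entry belongs to $D$. Then continue with the velocity of the new sample. Each interruption finishes a cookie, so there are finitely many, and we reach the end of the round.

An entry is replaced only when its cookie is finished. Hence every open cookie of $R$ is an entry of the current sample. The number of open cookies during the round is at most $|B|+|O|+2K\le m+4K$. At the end of the round the cookies in $O$ are finished, so at most $2K$ cookies of $F$ are open, as required.
\end{proof}

It remains to pass from a hundredth of the supply to all of it. Each use of Lemma~\ref{lem:core} leaves some cookies open, so we arrange to finish at least as many in the meantime.

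\begin{proof}[Proof of Theorem~\ref{thm:main}]
As explained in Section~\ref{sec:idea}, we may assume that $V\one=0$ and look for a balanced schedule. Zero vectors can be served first, one at a time, so we assume there are none. Let
\[
N_0=100(4K+3m+2).
\]
We build the schedule in \textit{stages}. Each stage starts at a point $y$ with $Vy=0$ and at most $N_0$ open cookies. The first starts at $y=0$. If at most $N_0$ cookies are unfinished, we follow the segment from $y$ to $\one$ and stop.

Otherwise, choose a set $U$ of exactly $N_0$ unfinished cookies that includes all the open ones. Let $R$ be the set of the other unfinished cookies; these are untouched. Apply Lemma~\ref{lem:split} in the span of $(v_i)_{i\in R}$ to obtain $R=B\sqcup F\sqcup H$ and $T$, and put $f=\sum_{i\in B\cup F}v_i$. Applying Lemma~\ref{lem:core} to the vectors $Tv_i$ gives a path $\bar y$ in $[0,1]^{B\cup F}$ of width at most $4K+m$ with
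\[
\bar y(0)=0,\qquad \sum_{i\in B\cup F}\bar y_i(t)v_i=tf\quad\text{for }0\le t\le\tfrac1{100}.
\]

For $i\in U\cup H$, let $u_i=(1-y_i)v_i$. These vectors add up to $-f$. Lemma~\ref{lem:lp}(b), applied to $\frac1{100}\one$, gives $x\in[0,1]^{U\cup H}$ with at most $m+1$ fractional coordinates such that
\[
\sum_{i\in U\cup H}x_iu_i=-\frac f{100},\qquad\sum_{i\in U}x_i=\frac{N_0}{100}.
\]
The vectors $x_iu_i$, together with one more vector $f/100$, have sum zero. Their number is at most $N_0+2(m/\theta)^2+1=(2m)^{O(1)}$. By Lemma~\ref{lem:halving}, they have a balanced schedule $z$ of width $W_0=O(m\log(2m))$. Write $z_0$ for the coordinate that corresponds to $f/100$. The stage is the path
\[
y_i(t)=
\begin{cases}
y_i+(1-y_i)\,x_i\,z_i(t)&\text{if }i\in U\cup H,\\
\bar y_i\big(z_0(t)/100\big)&\text{if }i\in B\cup F,\\
1&\text{otherwise.}
\end{cases}
\]
It is balanced, because $Vy(t)=Vy+\sum_{i\in U\cup H}z_i(t)x_iu_i+z_0(t)f/100=0$.

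A cookie $i\in H$ can be open only if $x_i$ or $z_i(t)$ is fractional. So the width of the stage is at most
\[
N_0+(m+1)+W_0+(4K+m)=O(m\log(2m)).
\]
At least $N_0/100-(m+1)=4K+2m+1$ cookies of $U$ have $x_i=1$, and these are finished at the end of the stage. At that moment all $z_i$ equal $1$, so the number of open cookies is at most
\[
N_0-(4K+2m+1)+(m+1)+(4K+m)=N_0 .
\]
We can therefore start the next stage. Every stage finishes at least one cookie, so the process ends.
\end{proof}

\section{Remarks}\label{sec:remarks}

Our constant $C$ is large, and Lemma~\ref{lem:replace} does not give an efficient algorithm. For small $m$, the following bound is better. Its proof uses only linear programming.

\begin{proposition}\label{prop:quadratic}
Theorems~\ref{thm:demand} and~\ref{thm:main} also hold with $m^2+m+1$ in place of $Cm\log(2m)$.
\end{proposition}

\begin{proof}
We construct a balanced schedule of this width for vectors with sum zero, by induction on $m$. For $m=0$, serve them one at a time. For $m\ge1$, we work in stages that start at a point $y$ with $Vy=0$ and at most $m$ open cookies. Let $U$ be the set of open cookies, or a single untouched cookie if none is open. Let $R$ be the set of the other unfinished cookies, and let $u=\sum_{i\in U}(1-y_i)v_i$. If $u=0$, finish $U$ along a segment.

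Otherwise, choose a vertex $x$ of the polytope $\{x\in[0,1]^R:Vx=-u\}$ that minimizes $|x|$. The polytope contains $\one$, and $x$ has at most $m$ fractional coordinates. If $0\le x'\le x$ and $Vx'=-\beta u$, then $\beta\ge0$. Indeed, for $\beta<0$ the point $(x-x')/(1-\beta)$ would contradict minimality.

By induction, the vectors $x_iv_i$ have a balanced schedule $z$ of width at most $m^2-m+1$ in the quotient $\rr^m/\rr u$. Write $\sum_{i\in R}z_i(t)x_iv_i=-\beta(t)u$. Applying the previous observation to the increments of this schedule shows that $\beta$ is nondecreasing, and it goes from $0$ to $1$. Set $y_i(t)=x_iz_i(t)$ for $i\in R$ and $y_i(t)=y_i+(1-y_i)\beta(t)$ for $i\in U$. This path is balanced and has width at most $2m+(m^2-m+1)$. It finishes $U$ and leaves at most $m$ cookies open.
\end{proof}

The logarithm in Theorem~\ref{thm:main} has two separate sources. One is the size of the samples in Lemma~\ref{lem:core}. The other is the use of Lemma~\ref{lem:halving} on polynomially many vectors. We do not know how to prove Conjecture~\ref{conj} even for $n=m^2$.

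Bogdanov and Chelnokov \cite{BC} determined how few cookies a single person has to take in order to obtain at least a given rational share of each frosting, when there are enough cookies. The proof of Theorem~\ref{thm:known} gives a bound of this type for all children at once: there is an exact distribution in which every child $j$ receives all or part of at most $\lceil\alpha_jn\rceil+m$ cookies. To see this, define $Y_j$ by this condition and reverse the inequality in $H_S$. Suppose child $j$ has $p_j$ positive coordinates at a point in a face of $P_S$ of dimension at most $s-1$. Lemma~\ref{lem:lp}(a) gives $\sum_{j\in S}(p_j-|x^j|)\le sm+s-1$, and the rest of the argument is the same. We do not claim that one distribution attains both this bound and that of Theorem~\ref{thm:known}.

Finally, the cookies in \cite{Sob} may also be intervals on which the frostings are arbitrary absolutely continuous measures. By the theorem of Stromquist and Woodall \cite{SW}, finitely many cuts remove any prescribed common fraction of all frostings from what is left of such a cookie. So the statements about exact shares, full cookies, and open cookies in Theorems~\ref{thm:demand} and~\ref{thm:known} hold in that setting too. In Theorem~\ref{thm:known}, the number $(r-1)m$ then bounds the number of cookies that are cut, but not the number of cuts.

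\end{document}
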